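\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lugreedy}{\textsf{LUGreedy}}
\newcommand{\msgreedy}{\textsf{MSGreedy}}
\newcommand{\meet}{\textsf{Meet}}

\title{Tolerance Thresholds for Robust Influence Maximization\\ in Well-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a relative error $\lambda$ in the edge transmission rates can be tolerated by influence maximization in a directed independent cascade network with $n$ nodes. Standard arguments guarantee a tolerance of about $n^{-1/2}$. We show that every network containing a spanning expander of constant strength tolerates polynomially more, with an exponent that tends to $1/3$ as the expander improves. Adding a linear number of random shortcuts to an arbitrary network gives the exponent $1/3$ with high probability.

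We then determine the thresholds for networks with \emph{weak ties}, in which every ordered pair of nodes has influence probability $\Omega(1/n)$ and nothing else is assumed. Up to logarithmic factors in $\lambda$, there are two. Below $n^{-1/3}$, one seed set is nearly optimal for all parameter values. Between $n^{-1/3}$ and $n^{-1/4}$, every fixed seed set may lose a polynomial factor, but a new polynomial-time algorithm finds a random seed set with robust ratio $\Omega(1/\log n)$, and this order is optimal. Above $n^{-1/4}$, random seed sets may lose a polynomial factor too. The guarantees hold for every budget, and the matching examples use one seed.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network~\cite{KKT}. Its input, a probability on each edge, has to be estimated. Chen, Lin, Tan, Zhao and Zhou~\cite{CLTZZ} therefore replace each probability by an interval. They judge a seed set by its \emph{robust ratio}, the worst ratio between its spread and the optimal spread over all parameters in the intervals. Their algorithm \lugreedy{} comes with a computable certificate, the \emph{gap ratio}, which compares spreads at the two ends of the intervals.

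How narrow must the intervals be? Lemma~5 of~\cite{CLTZZ} shows that a relative error $\lambda$ changes the spread by a factor of at most $(1+\lambda)^n$, so $\lambda\ll1/n$ is enough. For probabilities bounded away from one, a standard decision-tree argument improves this to about $n^{-1/2}$. In the other direction, the examples in~\cite{CLTZZ,HK14} consist of disconnected pieces near a phase transition. They leave open what happens in a well-connected network. They also leave open a question raised in~\cite{CLTZZ}: when the guarantee of \lugreedy{} is poor, is the network or the algorithm responsible?

In this paper, we answer these questions under a connectivity assumption. The assumption is only a lower bound on some edge probabilities. On top of it, the network may have arbitrary directed edges, hubs and communities, and it may be exactly critical. If the network contains a spanning expander of constant strength, we replace the exponent $n$ by $O(n^\kappa\log^{2/3}n)$ for an explicit $\kappa<1/2$, and $\kappa$ tends to $1/3$ as the expander improves.

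Our results are sharp for networks with \emph{weak ties}, where each node influences each other node with probability $\Omega(1/n)$. This models a small chance of influencing a stranger. Table~\ref{tab} shows the resulting picture. In the middle range, both deterministic seed sets and the gap ratio can fail by a polynomial factor, but a different algorithm succeeds. In the last range the difficulty is intrinsic.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
$\lambda=n^{-\nu}$ & $\nu>1/3$ & $1/4<\nu<1/3$ & $\nu<1/4$\\ \hline
one seed set & $1-o(1)$ & $n^{-\Omega(1)}$ & $n^{-\Omega(1)}$\\
random seed set & $1-o(1)$ & $\varTheta(1/\log n)$ & $n^{-\Omega(1)}$
\end{tabular}
\caption{The best robust ratio, in the worst case over budgets and over networks with weak ties of a fixed strength. The exponent $\nu$ is fixed and $n\to\infty$. The first column ignores running time; \lugreedy{} attains it up to the factor $1-1/e$.}
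\label{tab}
\end{table}

The two exponents have different causes. Explore forward from a seed and backward from a target. An exploration that finds $s$ nodes barely notices a relative error much smaller than $s^{-1/2}$. With weak ties, the two explorations meet or die out by the time $s\approx n^{2/3}$, which gives the first threshold. For the second, a cascade of $\sqrt n$ nodes whose weak ties are still untried will reach, with constant probability, any target that has $\sqrt n$ ancestors. Beyond that size, the uncertainty enters only through one unknown concave function, which is the same for all seed sets. A random choice among $O(\log n)$ seed sets hedges against every such function.

To summarize, our contributions are: (a) a stability bound for all directed networks that contain an expander or random shortcuts (Theorems~\ref{thm:main} and~\ref{thm:short}); (b) the algorithm \msgreedy{} for networks with weak ties (Theorem~\ref{thm:lottery}); (c) examples showing that both thresholds and the factor $\log n$ are tight (Theorem~\ref{thm:limits}); and (d) a sampling bound that is sublinear in $n$ per edge for networks containing an expander, in place of the quadratic bound of~\cite{CLTZZ} (Theorem~\ref{thm:sample}). We do not determine the tolerance of networks without a connectivity assumption. The proofs of the lemmas and of the last two theorems are in the appendix.

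\subsection{Additional Related Work}

He and Kempe~\cite{HK14} connect instability of influence maximization to percolation thresholds, and in~\cite{HK16} they give bicriteria algorithms for a finite list of scenarios. Random seed sets are used for robust objectives in~\cite{CLSS}, and Kalimeris, Kaplun and Singer~\cite{KKS} treat uncertainty in a few hyperparameters. Here the adversary chooses every edge probability separately, and the guarantee compares with the optimum for the true parameters.

Square-root bounds on sensitivity go back to Moore and Shannon~\cite{MS}. The version for decision trees is due to O'Donnell and Servedio~\cite{OS}. To pass from one seed to many we adapt a telescoping argument of Kane~\cite{Kane}.

The closest results in percolation concern undirected graphs. Aizenman, Kesten and Newman~\cite{AKN} bound the interface between two clusters by the fluctuations of their explorations, and Hutchcroft~\cite{H20,H21} develops this idea for transitive and long-range models. Equation~\eqref{eq:interface} below is a directed, truncated form of their argument. Alon, Benjamini and Stacey~\cite{ABS} prove uniqueness of the large cluster on undirected expanders, and the scale $n^{-1/3}$ is the classical critical window of the random graph~\cite{Bol}. Our point is that a directed network with weak ties cannot have a substantially narrower window, however its other edges are arranged. Weak ties are known in epidemiology as casual contacts~\cite{BN}, and random shortcuts are used in small-world models~\cite{NW}. We know of no earlier counterpart of the threshold $n^{-1/4}$.

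If the aim is only a good seed set for the true parameters, far fewer samples suffice than in Theorem~\ref{thm:sample}; see~\cite{SCK,SHEN}. Those results concern independent sampling noise. They do not give a guarantee over a product of intervals, which also covers systematic errors.

\section{Model and Problem Definition}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. Under a parameter vector $\theta=(p_e)$, each edge is \emph{live} with probability $p_e$ and \emph{blocked} otherwise, independently. We write $S\to y$ if $y\in S$ or a live path leads from $S$ to $y$. The \emph{influence spread} is $\sigma_\theta(S)=\sum_y\Pr_\theta[S\to y]$. Missing edges have probability zero.

A parameter space is $\Theta=\times_e[l_e,r_e]$, with corners $\theta^-=(l_e)$ and $\theta^+=(r_e)$. We assume $r_e<1$. For a budget $k\ge1$ and a distribution $\Omega$ over seed sets of size $k$, the \emph{robust ratio} is
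\[
g(\Theta,\Omega)=\min_{\theta\in\Theta}
\frac{\E_{S\sim\Omega}\,\sigma_\theta(S)}{\max_{|T|=k}\sigma_\theta(T)} .
\]
We write $g(\Theta,S)$ when $\Omega$ is a single set.

\begin{problem}[Robust Influence Maximization, RIM~\cite{CLTZZ}]
Given $G$, $\Theta$ and $k$, find a seed set, or a distribution over seed sets, whose robust ratio is as large as possible.
\end{problem}

The algorithm \lugreedy{} runs the greedy algorithm at both corners and keeps the set $S^{\sf LU}$ that is better at $\theta^-$. Let $S^+$ be the greedy set at $\theta^+$. By~\cite[Theorem~2]{CLTZZ},
\begin{equation}\label{eq:lu}
g(\Theta,S^{\sf LU})\ge\Bigl(1-\frac1e\Bigr)\alpha(\Theta),
\qquad
\alpha(\Theta):=\frac{\sigma_{\theta^-}(S^{\sf LU})}{\sigma_{\theta^+}(S^+)}
\ge\frac{\sigma_{\theta^-}(S^+)}{\sigma_{\theta^+}(S^+)} .
\end{equation}
As there, we describe greedy algorithms with exact value oracles.

The \emph{rate} of an edge of probability $p$ is $w(p)=-\ln(1-p)$. An edge may be split into two parallel edges whose rates add up to its own. We say that $\Theta$ has \emph{width at most} $\lambda>0$ if
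\[
w(r_e)\le(1+\lambda)\,w(l_e)\qquad\text{for all }e .
\]
If $r_e\le(1+\lambda)l_e$ and $r_e\le1/2$ for all $e$, the width is at most $2\lambda$, because $w(r_e)-w(l_e)\le2(r_e-l_e)$ and $l_e\le w(l_e)$.

Let $0<\eta\le1/2$ and $0\le\mu<1$. We call $\Theta$ \emph{$(\eta,\mu)$-connected} if there is a doubly stochastic matrix $P$ with
\[
\bigl\|P-\tfrac1n\one\one^{\top}\bigr\|_2\le\mu,
\qquad
w(l_{uv})\ge\eta P_{uv}\quad\text{for all }u\ne v .
\]
For example, it suffices that $G$ contain both directions of a spanning $d$-regular graph whose nontrivial eigenvalues are at most $\mu d$ in absolute value, with $l_e\ge\eta/d$ on these edges. The case $\mu=0$ says that $w(l_{uv})\ge\eta/n$ for all $u\ne v$. We then say that $\Theta$ has \emph{weak ties of strength} $\eta$.

Throughout, $L=10\ln n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Algorithms and Analysis for RIM}

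We first analyze \lugreedy{} in well-connected networks. We then give the randomized algorithm, and finally discuss the limits of both.

\subsection{Lower-Upper Greedy in Well-Connected Networks}

Define
\[
a=\frac{\ln(3/\eta)}{\ln(1/\mu)},\qquad
\kappa=\frac{1+a}{3+2a}\in\Bigl[\frac13,\frac12\Bigr),
\]
with $a=0$ when $\mu=0$.

\begin{theorem}[stability]\label{thm:main}
Let $\Theta$ be $(\eta,\mu)$-connected and have width at most $\lambda$. For every nonempty $S\subseteq V$,
\[
\frac{\sigma_{\theta^+}(S)}{\sigma_{\theta^-}(S)}\le(1+\lambda)^K,
\qquad K=C\eta^{-1/3}n^{\kappa}\ln^{2/3}n .
\]
Consequently, for every budget, some seed set has robust ratio at least $(1+\lambda)^{-K}$, and \lugreedy{} has robust ratio at least $(1-1/e)(1+\lambda)^{-K}$.
\end{theorem}

An \emph{exploration} reveals edges one at a time. Its next edge, and its decision to stop, depend only on the states seen so far. Its \emph{cost} is the number of live edges it reveals; blocked edges are free. Our first lemma says that the spread is stable if reachability between single nodes can be decided at low cost.

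\begin{lemma}\label{lem:stable}
Consider a network with at most two edges per ordered pair, and let $\sigma(\beta)$ be the spread of a nonempty set when all rates are multiplied by $\beta$. For each pair $x,y$, fix an exploration that decides whether $x\to y$. Let $D\ge16L$, and let $\delta$ be the probability, at $\beta=1$, that at least one of these explorations costs more than $D$. Then
\[
\frac{\sigma'(1)}{\sigma(1)}\le3\sqrt{DL}+1+2n^3\delta .
\]
\end{lemma}

Breadth-first search has cost less than $n$, so the lemma recovers the exponent $O(\sqrt{n\log n})$ for all networks. To do better, split each edge into an \emph{overlay edge} of rate $\eta P_{uv}$ and a \emph{base edge} carrying the rest of its rate.

The \emph{forward exploration} from $x$ with threshold $s$ starts with $A=\{x\}$ and repeats the following step.
\begin{enumerate}
\item If it has not yet examined some overlay edge from $A$ to $V\setminus A$, it examines one.
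\item Otherwise, if $|A|<s$ and it has not yet examined some base edge from $A$ to $V\setminus A$, it examines one.
\item Otherwise it stops.
\end{enumerate}
The head of each live edge it examines joins $A$. Choices are made in a fixed order. The \emph{backward exploration} from $y$ is the same procedure in the reversed graph, and we call its final set $B$.

The exploration $\meet(x,y)$ runs the backward exploration and then the forward one, reusing the state of any edge already revealed. If $A\cap B\ne\emptyset$, then $x\to y$. If $|A|<s$ or $|B|<s$, that set is a complete reachable set, and the question is decided as well. In the remaining case \meet{} reveals all edges.

\begin{lemma}\label{lem:meet}
Let $P$ be doubly stochastic with $\|P-\frac1n\one\one^\top\|_2\le\mu$. Let the overlay rates be $\eta P_{uv}$, and let the base rates be arbitrary. With
\[
s=\bigl\lceil40\,(L/\eta^2)^{1/3}(2n)^{2\kappa}\bigr\rceil ,
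\]
we have $s\ge40L$, and each $\meet(x,y)$ costs more than $4s$ with probability at most $4n^{-9}$.
\end{lemma}

This is not a birthday argument. When the explorations stop, the overlay edges between $A$ and $B$ have already been examined, so we cannot treat them as fresh. The proof uses the fact that these edges were examined by \emph{both} explorations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma(\beta)$ be the spread of $S$ at rates $\beta w(l_e)$. For each $\beta\ge1$ these rates dominate $\eta P$ off the diagonal. Apply the two lemmas to them, with $D=4s$ and $\delta\le4n^{-7}$. This gives
\[
\frac{\beta\sigma'(\beta)}{\sigma(\beta)}\le6\sqrt{sL}+2\le K .
\]
Integrating, and using monotonicity in the rates, we get $\sigma_{\theta^+}(S)\le\sigma(1+\lambda)\le(1+\lambda)^K\sigma(1)$. An optimal set for $\theta^-$ therefore has robust ratio at least $(1+\lambda)^{-K}$. The last claim follows from~\eqref{eq:lu}.
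\end{proof}

The exponent $1/3$ does not require a dense graph. A sparse random perturbation of any network is enough.

\begin{theorem}[random shortcuts]\label{thm:short}
Fix any network with a parameter space of width at most $\lambda$, and let $0<d\le1/4$. For each ordered pair, independently with probability $d/n$, add a new edge. Give all new edges the same interval $[q,q']$, of width at most $\lambda$, where $q>0$. With probability at least $1-8n^{-4}$, the resulting network satisfies all conclusions of Theorem~\ref{thm:main} with $K=C\,(n/(dq))^{1/3}\ln^{2/3}n$.
\end{theorem}

\begin{proof}
Multiply all lower rates by $\beta\ge1$. Treat the shortcuts as overlay edges, giving rate zero to absent ones. Averaged over the choice of shortcuts, overlay edges are live independently, with a common probability in $[dq/n,1/(4n)]$. This is the law of an overlay with $\mu=0$ and strength $\eta_\beta\in[dq,1/2]$.

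Run \meet{} with the threshold of Lemma~\ref{lem:meet} for $\eta_\beta$. This threshold is at most the one for $dq$, which we call $s$. Given the shortcuts, let $\delta_\beta$ be the probability that some pair has cost more than $4s$. Since \meet{} sees only which edges are live, $\E\delta_\beta\le4n^{-7}$. By Markov's inequality, with probability at least $1-8n^{-4}$,
\[
\int_1^{1+\lambda}2n^3\delta_\beta\,\frac{d\beta}\beta\le\ln(1+\lambda).
\]
On this event, apply Lemma~\ref{lem:stable} to the realized network and integrate as before. The event does not depend on the seed set.
\end{proof}

\subsection{Multi-Scale Greedy Algorithm}

Now suppose that $\Theta$ has weak ties of strength $\eta$, and put $N=2n/\eta$. For every $\theta\in\Theta$, split each edge into a \emph{tie} of rate exactly $1/N$ and a base edge carrying the rest. At $\theta^-$ the base edge has at least half of the rate. Hence each base rate under $\theta$ is between $1$ and $1+2\lambda$ times its value under $\theta^-$.

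Let $A(S)$ be the set reachable from $S$ by live base edges, and let $B(y)$ be the set of nodes that reach $y$ by live edges of either kind. Define the \emph{truncated spreads}
\[
F_j^\theta(S)=\E_\theta\min\{|A(S)|,2^j\},\qquad 0\le j\le J:=\lfloor\log_2n\rfloor .
\]
Each is an average of truncated coverage functions, so it is monotone and submodular.

\begin{algorithm}[ht]
\caption{\msgreedy$(G,k,\theta^-,\eta)$}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots,J$}
\STATE $S_j\gets$ the greedy set of size $k$ for $F_j^{\theta^-}$
\ENDFOR
\STATE $S_{J+1}\gets$ the greedy set of size $k$ for $\sigma_{\theta^-}$
\RETURN the uniform distribution $\Omega$ on $S_0,\dots,S_{J+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[random seed sets]\label{thm:lottery}
Let $\Theta$ have weak ties of strength $\eta$ and width at most $\lambda$. For every budget, the output of \msgreedy{} satisfies
\[
g(\Theta,\Omega)\ge\frac{c}{\ln n}\,
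\min\Bigl\{1,\ \frac{\eta}{\lambda^4\,n\ln^2n}\Bigr\}.
\]
\end{theorem}

The proof uses only that each greedy set is a $1/2$-approximation. On nonempty sets, all objectives are expectations of random variables in $[1,n]$. Polynomially many simulations therefore achieve this with high probability, and the algorithm runs in polynomial time.

We need one more lemma. It compares the outcome of a cheap exploration under two parameter vectors.

\begin{lemma}\label{lem:change}
Let $w\le w'\le(1+2\lambda)w$ be two rate vectors. Let $f\in[0,1]$ be determined by an exploration whose cost is always at most $D$, where $\lambda^2DL\le1/32$. Then $\E_{w'}f\le e\,\E_wf+n^{-10}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Fix $\theta\in\Theta$ and a set $T$ of size $k$. Probabilities refer to $\theta$ unless marked otherwise. Put
\[
s=\Bigl\lceil\frac1{64\lambda^2L}\Bigr\rceil,\qquad
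\rho=\min\Bigl\{1,\frac{s^2}N\Bigr\},\qquad
\Phi(z)=\sum_y\E\min\Bigl\{1,\frac{z\,|B(y)|}N\Bigr\}.
\]
The concave function $\Phi$ depends on $\theta$, and we make no attempt to control it.

For $y\notin A$, let $B_A(y)\subseteq B(y)$ be the set of nodes that reach $y$ without using a node of $A$. The event $A(S)=A$ depends only on base edges with tail in $A$. On this event, $S\to y$ holds exactly when a tie from $A$ to $B_A(y)$ is live. Thus
\begin{equation}\label{eq:ties}
\Pr[S\to y\mid A(S)=A]=\E\bigl[1-e^{-|A||B_A(y)|/N}\bigr]\qquad(y\notin A).
\end{equation}

\emph{Step 1: a lower bound for every set $S$.}
Let $Y=\min\{1,|A(S)||B_{A(S)}(y)|/N\}$ if $y\notin A(S)$, and let $Y=0$ otherwise. By~\eqref{eq:ties}, $\E Y\le2\Pr[S\to y]$. If $S\not\to y$, then $B(y)=B_{A(S)}(y)$. Hence
\[
\E\min\Bigl\{1,\frac{|A(S)||B(y)|}N\Bigr\}\le\Pr[S\to y]+\E Y\le3\Pr[S\to y].
\]
The variable on the left is at least $\min\{1,|A(S)|/2^j\}\cdot\min\{1,2^j|B(y)|/N\}$. Both factors are increasing functions of the independent edge states. By Harris's inequality~\cite{Harris}, the expectation of their product is at least the product of their expectations. Summing over $y$ gives
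\begin{equation}\label{eq:lower}
2^{-j}F_j^\theta(S)\,\Phi(2^j)\le3\sigma_\theta(S)\qquad\text{for every }j .
\end{equation}

\emph{Step 2: an upper bound for $T$.}
Fix $y$. Starting from $A=T$, reveal base edges leaving $A$ and add the heads of live ones, until $|A|\ge s$ or $A=A(T)$. If $y\in A$, report success. If $y\notin A$ and $|A|<s$, stop. Otherwise explore $B_A(y)$ backward in the same way, stopping if $s$ nodes are found. If $|B_A(y)|<s$, reveal edges from $A$ to $B_A(y)$ until one is live, and report success if there is one.

This exploration costs at most $2(s-1)$, and success implies $T\to y$. By Lemma~\ref{lem:change}, the success probabilities, summed over $y$, are at most $e\,\sigma_{\theta^-}(T)+n^{-9}\le4\sigma_{\theta^-}(T)$.

There are two ways to have $T\to y$ without success. In the first, $|A(T)|<s$ and $y\notin A(T)$. By~\eqref{eq:ties}, the sum over $y$ of these probabilities is at most $\E[\Phi(|A(T)|);\,|A(T)|<s]$. In the second, both parts of the exploration reach $s$ nodes. They use disjoint sets of edges, so the sum of these probabilities is at most
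\[
\Pr[|A(T)|\ge s]\sum_y\Pr[|B(y)|\ge s]\le\Pr[|A(T)|\ge s]\,\frac{\Phi(s)}\rho .
\]
Altogether,
\begin{equation}\label{eq:upper}
\sigma_\theta(T)\le4\sigma_{\theta^-}(T)+\rho^{-1}\,\E\,\Phi\bigl(\min\{|A(T)|,s\}\bigr).
\end{equation}

\emph{Step 3: comparison.}
If $2^j\le z<2^{j+1}$, then $\Phi(z)\le2\Phi(2^j)$. It follows that
\[
\E\,\Phi\bigl(\min\{|A(T)|,s\}\bigr)\le2\sum_{j\le J:\ 2^j\le s}2^{-j}F_j^\theta(T)\,\Phi(2^j).
\]
For these $j$, the variable $\min\{|A(T)|,2^j\}$ is determined at cost at most $s-1$. Lemma~\ref{lem:change}, the greedy guarantee and monotonicity give
\[
F_j^\theta(T)\le4F_j^{\theta^-}(T)\le8F_j^{\theta^-}(S_j)\le8F_j^\theta(S_j).
\]
Also $\sigma_{\theta^-}(T)\le2\sigma_\theta(S_{J+1})$. Substituting in~\eqref{eq:upper} and using~\eqref{eq:lower}, we obtain
\[
\sigma_\theta(T)\le8\sigma_\theta(S_{J+1})+\frac{48}\rho\sum_{j=0}^J\sigma_\theta(S_j).
\]
Thus $g(\Theta,\Omega)\ge\rho/(48(J+2))$, which is the claimed bound.
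\end{proof}

\subsection{Discussion on the thresholds}

The next theorem shows that neither exponent can be improved, even with unlimited computation.

\begin{theorem}\label{thm:limits}
Let $n$ be sufficiently large, $k=1$ and $\lambda\le n^{-1/5}$. In each case below there is a parameter space on $n$ nodes, with weak ties of strength $1/2$ and width at most $\lambda$, that has the stated property.
\begin{enumerate}
\item If $\lambda^3n\ge20$, then
\[
\max_Sg(\Theta,S)\le C(\lambda^3n)^{-1/24}
\qquad\text{and}\qquad
\max_\Omega g(\Theta,\Omega)\le\frac{C}{\ln(\lambda^3n)} .
\]
\item If $\lambda^4n\ge1$, then $\max_\Omega g(\Theta,\Omega)\le C(\lambda^4n)^{-1/2}$.
\end{enumerate}
\end{theorem}

In the first case the network as a whole is near its phase transition. Some candidates start moderate local cascades fairly often, while others start large ones rarely. Which is best depends on the order of magnitude of the distance from criticality, and the intervals allow about $\log(\lambda^3n)$ such orders.

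In the second case there are many nearly critical communities. Each has at least $\lambda^{-3}$ nodes, and each of these nodes has spread about $1/\lambda$ or more. The weak ties leave the communities essentially independent as long as their total spread is $O(n)$, which is possible when $\lambda^{-4}\ll n$.

Theorems~\ref{thm:main}, \ref{thm:lottery} and~\ref{thm:limits} together give Table~\ref{tab}. For $\nu<1/5$, use the example of width $n^{-1/5}$.

\section{Sampling for RIM in Well-Connected Networks}

If all edge probabilities are at least $p'$, the uniform sampling algorithm of~\cite[Theorem~6]{CLTZZ} uses $O(n^2\ln(m/\gamma)/(p'\epsilon^2))$ samples per edge to certify the robust ratio $(1-1/e)(1-\epsilon)$. Theorem~\ref{thm:main} lowers this number.

\begin{theorem}\label{thm:sample}
Suppose that $p'\le p_e\le1/2$ on all edges and that $\{\theta\}$ is $(2\eta,\mu)$-connected. Let $K\ge1$ be the exponent of Theorem~\ref{thm:main} for $(\eta,\mu)$, let $\epsilon,\gamma\in(0,1)$, and put $\xi=\epsilon/(16K)$. Sample each edge
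\[
t=\Bigl\lceil\frac{3\ln(2m/\gamma)}{p'\xi^2}\Bigr\rceil
=O\Bigl(\frac{n^{2\kappa}\ln^{4/3}n\,\ln(2m/\gamma)}{\eta^{2/3}\,p'\epsilon^2}\Bigr)
\]
times, and let $\hat p_e$ be its sample mean. Set $l_e=\hat p_e/(1+\xi)$ and $r_e=\min\{1,\hat p_e/(1-\xi)\}$. With probability at least $1-\gamma$, we have $\theta\in\Theta$ and $g(\Theta,S^{\sf LU})\ge(1-1/e)(1-\epsilon)$.
\end{theorem}

For fixed $\eta$ and $\mu$, the factor $n^2$ becomes a power of $n$ smaller than one. That power tends to $2/3$ as $\mu\to0$.

\section{Conclusion}

We have shown that connectivity limits how sharply influence can depend on the edge parameters. In networks with weak ties, the tolerance is $n^{-1/3}$ for a fixed seed set. If a logarithmic loss is allowed, it is $n^{-1/4}$ for a random seed set. Both statements hold up to logarithmic factors. Between the two thresholds the size of a campaign can be very uncertain while good seeds can still be chosen.

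Several questions remain. We do not know whether Theorem~\ref{thm:lottery} extends to sparse expanders, or whether $\kappa$ is optimal for a fixed $\mu>0$. Our examples use one seed, and large budgets may tolerate more. Finally, our methods do not decide whether directed networks without any connectivity assumption can have tolerance as small as $n^{-1/2+o(1)}$.

\appendix

\section{Proof of Theorem~\ref{thm:limits}}

The examples consist of base edges together with ties between all ordered pairs. Some base edges are \emph{sure}, meaning that they are always live. By continuity they can be given a fixed probability sufficiently close to one instead.

We begin with three standard estimates for branching processes and random graphs. Consider a network on $n$ nodes whose ties have rate $(1+\epsilon)/n$, where $\epsilon^3n\ge1$ and $\epsilon$ is below a small absolute constant. Let $Z_x$ be the size of the cascade from $x$.

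\medskip\noindent
\emph{(a) From $z$ active nodes, the ties alone reach $\epsilon n/4$ nodes with probability at least $c\min\{1,z\epsilon\}$.}

Until that many nodes are active, each processed node has at least a binomial number of new children, with mean between $1+\epsilon/2$ and $2$. A branching process with this offspring law survives with probability at least $c\epsilon$. Compare the cascade with $z$ independent copies of it.

\medskip\noindent
\emph{(b) Suppose that weights $h_u\ge1$ satisfy $h_u\ge1+\sum_vp^{\rm base}_{uv}h_v$ and $\sum_uh_u\le(1+\epsilon)n$. If $U>0$ satisfies $\E[1-e^{-\epsilon^2Z_x}]\le32\epsilon U$ and $h_x\le U\epsilon^3n$, then $\E Z_x\le CU\epsilon^2n$.}

Process the active nodes one at a time, and track the total weight of the active nodes not yet processed. At step $r$, at least $r$ nodes are active. The expected change in weight is therefore at most
\[
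-1+\frac{1+\epsilon}n\bigl((1+\epsilon)n-r\bigr)\le3\epsilon-\frac rn .
\]
The weight starts at $h_x$ and is zero after $Z_x$ steps. Optional stopping gives $\E Z_x^2\le2n(h_x+3\epsilon\E Z_x)$. Now split at $Z_x=\epsilon^{-2}$, and use $\min\{1,z\}\le2(1-e^{-z})$ and Cauchy--Schwarz:
\[
\E Z_x\le\frac{64U}\epsilon+\sqrt{128\,\epsilon Un\,(h_x+3\epsilon\E Z_x)} .
\]
Solving this inequality proves (b).

\medskip\noindent
\emph{(c) If $f\in[0,1]^V$ satisfies, for every $u$,}
\begin{equation}\label{eq:super}
f_u\ge1-\exp\Bigl(-\epsilon^2-\sum_{e=(u,v)\text{ not sure}}w_ef_v\Bigr)\prod_{(u,v)\text{ sure}}(1-f_v),
\end{equation}
\emph{then $\E[1-e^{-\epsilon^2Z_u}]\le f_u$ for every $u$.}

Dominate the cascade by the branching process with a Poisson$(w_e)$ number of children along each edge that is not sure, and one child along each sure edge. For this process, the expectations in question are obtained by iterating the right side of~\eqref{eq:super} from zero. That map is monotone, so all iterates are at most $f$.

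\medskip
We use (c) as follows. Suppose that the average of $f$ is at most $8\epsilon(1+\epsilon)$. Then the term $\epsilon^2$ and the ties together contribute at most $8\epsilon+25\epsilon^2\le16\epsilon$ inside the exponential. Since $-\ln(1-z)\ge z+z^2/2$, the value $f_u=8\epsilon$ satisfies~\eqref{eq:super} at any node without outgoing base edges. In particular, (a)--(c) give
\begin{equation}\label{eq:er}
c\epsilon^2n\le\E Z_x\le C\epsilon^2n\qquad\text{if there are no base edges.}
\end{equation}

\begin{proof}[Proof of Case 1]
Put $\omega_j=4^j\lambda^{-1/2}$, and let $H\ge0$ be the largest integer with $20\omega_H^6\le n$. Then $2^{12H}$ is within a constant factor of $\lambda^3n$. For $0\le j\le H$, take $b_j=2^{H-j}$ disjoint \emph{cores of type $j$}. Each has $n_j=\lceil2\omega_j^3\rceil$ nodes, with base rate $(1-1/\omega_j)/n_j$ on each of its ordered pairs. A \emph{root} $x_j$, also of type $j$, has a sure edge to one node in each of these cores. The remaining nodes are \emph{ordinary} and have no base edges. There is room for all of this, because
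\begin{equation}\label{eq:room}
\sum_j(n_j+2)\,b_j\omega_j\le10\omega_H^4\le\frac{n}{2\omega_H^2}.
\end{equation}
Base rates are known exactly, and tie rates lie in $[1/n,(1+\lambda)/n]$.

For $0\le i\le H$, \emph{scenario $i$} gives every tie the rate $(1+\epsilon)/n$ with $\epsilon=\omega_i^{-2}$. Note that $\epsilon\le\lambda$ and $\epsilon^3n\ge20$, and that the right side of~\eqref{eq:room} is at most $\epsilon n/2$. Put $W_i=b_i\omega_i\epsilon^2n$. We claim that, in scenario $i$,
\begin{equation}\label{eq:claim}
\sigma(\{x_i\})\ge cW_i,\qquad
\sigma(\{x\})\le C\,2^{-|i-j|}W_i\quad\text{for every $x$ of type $j$},
\end{equation}
and that ordinary nodes have spread at most $C2^{-H}W_i$.

\emph{Upper bounds.} Let $f=8\epsilon$ on ordinary nodes, $f=16\epsilon\min\{\omega_i,\omega_j\}$ on cores of type $j$, and $f=\min\{1,32\epsilon b_j\min\{\omega_i,\omega_j\}\}$ at $x_j$. By~\eqref{eq:room}, the average of $f$ is at most $8\epsilon(1+\epsilon)$. On a core, \eqref{eq:super} follows from $16\epsilon\le f/\omega_j+f^2/2$. The first term on the right suffices when $j\le i$, and the second when $j>i$. At a root, \eqref{eq:super} follows from a union bound.

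Let $h=1$ on ordinary nodes, $h=\omega_j$ on cores of type $j$, and $h=1+b_j\omega_j$ at $x_j$. By~\eqref{eq:room}, these weights satisfy the first two conditions of (b). For $x$ of type $j$, take
\[
U=b_j\min\{\omega_i,\omega_j\}=2^{-|i-j|}b_i\omega_i .
\]
Then $h_x\le2U\omega_H/\omega_i\le2U(\omega_H/\omega_i)^6\le U\epsilon^3n$, so (b) gives the upper bound in~\eqref{eq:claim}. For an ordinary node take $U=1$, and note that $b_i\omega_i\ge2^H$.

\emph{Lower bound.} Write $\omega=\omega_i$. Let $Z$ be the number of nodes reached by base edges from one node of a core of type $i$, and let $p$ be the probability of such an edge. The variable $Z$ is dominated by the total size of a Poisson branching process of mean $1-1/\omega$. Hence $\E Z^2\le\omega^3$ and $\Pr[Z\ge z]\le C/\sqrt z$.

At each step of the cascade at least $n_i-Z$ nodes of the core are inactive. Optional stopping for the number of unprocessed active nodes gives
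\[
0\ge1-(1-pn_i)\E Z-p\E Z^2 .
\]
Since $p\E Z^2\le1/2$ and $1-pn_i\le2/\omega$, we get $\E Z\ge\omega/4$. The tail bound gives $\E[Z;Z\le c_0\omega^2]\le\omega/8$ for a small absolute constant $c_0$. By Cauchy--Schwarz, $\Pr[Z>c_0\omega^2]\ge1/(64\omega)$.

The $b_i$ cores are independent, and $b_i\le2^H\le\lambda^{-1/2}\le\omega$ because $\lambda\le n^{-1/5}$. So $x_i$ activates $c_0/\epsilon$ nodes by base edges with probability at least $cb_i/\omega$. By (a), its spread is at least $c(b_i/\omega)\epsilon n=cW_i$.

\emph{Conclusion.} By~\eqref{eq:claim}, every node has ratio at most $C2^{-H/2}$ in scenario $0$ or in scenario $H$. Also, the ratios of any one node, summed over the $H+1$ scenarios, total at most $C$. So every distribution has ratio at most $C/(H+1)$ in some scenario. These are the two claimed bounds.
\end{proof}

\begin{proof}[Proof of Case 2]
Let $\epsilon=\lambda/3$ and $R=\lfloor c_1\lambda^2\sqrt n\rfloor$, for a small absolute constant $c_1$. If $R=0$, the claim is trivial. Otherwise take $R$ disjoint cores of $n_0=\lceil R/\epsilon^3\rceil$ nodes each. Base rates inside a core lie in $[(1-\epsilon)/n_0,(1+\epsilon)/n_0]$. There are no other base edges, and all ties have the known rate $1/(2n)$. The width is at most $\lambda$. Scenario $i$ uses the upper rates in core $i$ and the lower rates in the others.

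Let $\chi(x)$ be the spread of $x$ along base edges alone. In scenario $i$, a subcritical branching process gives $\chi(x)\le1/\epsilon$ outside core $i$. Inside core $i$, \eqref{eq:er} with $n_0$ in place of $n$ gives $cR/\epsilon\le\chi(x)\le CR/\epsilon$. If $c_1$ is small enough, the cores fit and the average of $\chi$ over all nodes satisfies
\[
\bar\chi\le1+\frac{CR^2}{\epsilon^4n}\le\frac32 .
\]
Let $\bar\sigma$ be the average spread of one node. Equation~\eqref{eq:ties}, with $N=2n$, gives $\sigma(\{x\})\le\chi(x)(1+\bar\sigma/2)$. Averaging over $x$ yields $\bar\sigma\le6$, so $\sigma(\{x\})\le4\chi(x)$.

Every node outside core $i$ therefore has ratio at most $C/R$ in scenario $i$. The average ratio of any node over the $R$ scenarios is at most $(C+1)/R$, and the same holds for any distribution.
\end{proof}

\section{Proof of Lemmas}

Give each edge an independent exponential variable $\tau_e$ of mean one, and declare it live if $\tau_e\le w_e$. Revealing $e$ records $I_e=\one[\tau_e\le w_e]$ and $\hat\tau_e=\min\{\tau_e,w_e\}$. If $\tau_e$ has intensity $\beta$ instead, the edge has rate $\beta w_e$, and the likelihood ratio of its record is $\beta^{I_e}e^{-(\beta-1)\hat\tau_e}$. So if an exploration reveals the edge set $Q$, and each $\beta_e>0$ is chosen before $e$ is revealed, then
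\begin{equation}\label{eq:mart}
\E\prod_{e\in Q}\beta_e^{I_e}e^{-(\beta_e-1)\hat\tau_e}=1 .
\end{equation}

The \emph{score} of $Q$ is $M(Q)=\sum_{e\in Q}(I_e-\hat\tau_e)$. For every exploration and every $D\ge16L$,
\begin{equation}\label{eq:score}
\Pr\bigl[\text{cost}\le D\ \text{ and }\ |M(Q)|>3\sqrt{DL}\bigr]\le2e^{-2L}.
\end{equation}
To see this, lay intervals of lengths $\hat\tau_e$ end to end in the order of exploration, and mark the right end of each live one. By memorylessness, this is an initial part of a unit Poisson process $\Pi$. If its length is $\Lambda$, then the cost is $\Pi(\Lambda)$ and the score is $\Pi(\Lambda)-\Lambda$. Bernstein's maximal inequality states that
\[
\Pr\Bigl[\sup_{u\le2D}|\Pi(u)-u|\ge z\Bigr]\le2\exp\Bigl(-\frac{z^2}{4D+2z/3}\Bigr).
\]
Take $z=3\sqrt{DL}\le3D/4$. Outside an event of probability $2e^{-2L}$ we have $\Pi(2D)>D$, so a cost of at most $D$ forces $\Lambda<2D$. This proves~\eqref{eq:score}.

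\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let the seed set be $S=\{x_1,x_2,\dots\}$ and fix $y$. Let $G_i$ be the event $x_i\to y$, and let $Q_i$ be the edge set revealed by its exploration. Let $H_i$ be the event that none of $G_1,\dots,G_{i-1}$ occurs. Conditioning on the records of $Q_i$ gives
\[
\Pr\nolimits_\beta[G_i\cap H_i]
=\E\Bigl[\one_{G_i}\,\Pr\nolimits_\beta[H_i\mid\text{records of }Q_i]\prod_{e\in Q_i}\beta^{I_e}e^{-(\beta-1)\hat\tau_e}\Bigr].
\]
The event $H_i$ is decreasing, so its conditional probability is nonincreasing in $\beta$. The derivative at $\beta=1$ is therefore at most $\E[\one_{G_i\cap H_i}M(Q_i)]$.

The events $G_i\cap H_i$ partition the event $S\to y$. By~\eqref{eq:score}, all $n^2$ scores are at most $3\sqrt{DL}$, except with probability $\delta+2n^2e^{-2L}$. Every score is always at most $2n^2$. Summing over $i$ and $y$,
\[
\sigma'(1)\le3\sqrt{DL}\,\sigma(1)+2n^3\bigl(\delta+2n^{-18}\bigr).
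\]
Since $\sigma(1)\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
We have $2n\ge L/2$, $\eta\le1/2$ and $\kappa\ge1/3$, so $s\ge40L$. If $s>n$, both explorations are complete and the cost is at most $2n$. So assume $s\le n$.

Let $\ell$ be the least positive integer with $\mu^\ell\le s/(2n)$. By minimality and the definition of $a$,
\begin{equation}\label{eq:ell}
(3/\eta)^{\ell-1}\le(2n/s)^a .
\end{equation}
The right side is at most $(2n)^{a(1-2\kappa)}\le\sqrt{2n}$, so $\ell\le n$.

\emph{Step 1: the sets are not too large.}
The rows and columns of $P$ sum to one. The set reachable from a node by live overlay edges, in either direction, is therefore dominated by a Poisson branching process of mean $1/2$. It has more than $s$ nodes with probability at most $\Pr[\mathrm{Poisson}(s/2)\ge s]\le e^{-s/6}\le e^{-L}$.

The forward exploration examines a base edge only when $|A|<s$ and all overlay edges leaving $A$ are known to be blocked. Thus the final set $A$ consists of fewer than $s$ nodes, together with nodes reachable from a single node by live overlay edges. The same is true of $B$ in reverse. Except with probability $2ne^{-L}$, we have $|A|,|B|\le2s$, and the two explorations together cost at most $4s$.

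It remains to bound the probability that
\begin{equation}\label{eq:bad}
A\cap B=\emptyset,\qquad s\le|A|,|B|\le2s .
\end{equation}
Put $f_j=P^j\one_B\in[0,1]^V$ and $X_j=\sum_{u\in A}f_j(u)$. We show that $X_1$ is small, that $X_j$ grows slowly, and that $X_\ell$ is nevertheless large.

\emph{Step 2: the interface is small.}
Let $Q_A$ and $Q_B$ be the edge sets examined by the forward and backward explorations. Each of $Q_A$, $Q_B$ and $Q_A\cup Q_B$ is the edge set of an exploration. By~\eqref{eq:score} with $D=4s$, outside an event of probability $6e^{-2L}$, \eqref{eq:bad} implies that all three scores are at most $6\sqrt{sL}$ in absolute value.

A live edge of $Q_A$ has its head in $A$, and every edge of $Q_B$ has its head in $B$. Under~\eqref{eq:bad}, all edges of $Q_A\cap Q_B$ are therefore blocked. They include every overlay edge from $A$ to $B$. A blocked edge $e$ has score $-w_e$, so
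\begin{equation}\label{eq:interface}
\eta X_1\le-M(Q_A\cap Q_B)=M(Q_A\cup Q_B)-M(Q_A)-M(Q_B)\le18\sqrt{sL}.
\end{equation}

\emph{Step 3: propagation.}
Condition on the backward exploration, which fixes every $f_j$. Edges with head outside $B$ are still unrevealed. For $1\le j<\ell$, apply~\eqref{eq:mart} to the edges of this kind that the forward exploration examines, with $\beta_e=e^{-f_j(v)}$ for $e=(u,v)$. We have $1-e^{-z}\ge z/2$ on $[0,1]$. By Markov's inequality, except with probability $e^{-L}$,
\[
\frac12\sum_{e=(u,v)}f_j(v)\hat\tau_e\le\sum_{e=(u,v)}f_j(v)I_e+L\le X_j+L .
\]
The last step holds because the live edges of $Q_A$ have distinct heads, all in $A$. Every overlay edge from $A$ to $V\setminus(A\cup B)$ appears in the sum on the left and is blocked. Writing $P(A,v)=\sum_{u\in A}P_{uv}\le1$, we conclude that
\[
\sum_{v\notin A\cup B}P(A,v)f_j(v)\le\frac2\eta(X_j+L).
\]
Now $X_{j+1}=\sum_vP(A,v)f_j(v)$. The nodes of $A$ contribute at most $X_j$ to this sum, and the nodes of $B$ at most $X_1$. Hence
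\[
X_{j+1}\le X_j+X_1+\frac2\eta(X_j+L).
\]
Since $\eta\le1/2$, the quantity $L+\max_{1\le i\le j}X_i$ grows by a factor of at most $3/\eta$ in each step. With~\eqref{eq:ell} and~\eqref{eq:interface}, this gives
\[
X_\ell\le\Bigl(\frac{2n}s\Bigr)^a\,\frac{19\sqrt{sL}}\eta .
\]

\emph{Step 4: mixing.}
We have $\|P^\ell-\frac1n\one\one^\top\|_2\le\mu^\ell\le s/(2n)$. Under~\eqref{eq:bad}, it follows that
\[
X_\ell\ge\frac{|A||B|}n-\frac s{2n}\sqrt{|A||B|}\ge\frac{s^2}{2n}.
\]
The two bounds on $X_\ell$ give $s^{3/2+a}\le19\eta^{-1}\sqrt L\,(2n)^{1+a}$. But $2\kappa(3/2+a)=1+a$, so the definition of $s$ gives $s^{3/2+a}\ge40^{3/2}\eta^{-1}\sqrt L\,(2n)^{1+a}$, a contradiction.

So \meet{} costs at most $4s$ outside the exceptional events. Their total probability is at most $2ne^{-L}+6e^{-2L}+\ell e^{-L}\le4n^{-9}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Use the representation above with the rates $w'$. The rates $w$ correspond to intensities $1-\delta_e$, where $0\le\delta_e\le2\lambda$. The likelihood ratio of the records under $w'$ with respect to $w$ is
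\[
Z=\prod_{e\in Q}(1-\delta_e)^{-I_e}e^{-\delta_e\hat\tau_e}.
\]
Thus $\E_{w'}f\le e\,\E_wf+\Pr_{w'}[Z>e]$. If $D<1$, then $Z\le1$ and we are done. Otherwise the hypothesis gives $\delta_e\le1/2$. For $q=2L$,
\[
-q\ln(1-\delta_e)-\ln(1+q\delta_e)\le q\delta_e^2+\tfrac12q^2\delta_e^2\le8q^2\lambda^2 .
\]
At most $D$ revealed edges are live. So~\eqref{eq:mart}, with $\beta_e=1+q\delta_e$, gives $\E_{w'}Z^q\le\exp(8q^2\lambda^2D)\le e^L$. By Markov's inequality, $\Pr_{w'}[Z>e]\le e^{L-q}=n^{-10}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
By the multiplicative Chernoff bound, $|\hat p_e-p_e|>\xi p_e$ has probability at most $2e^{-tp'\xi^2/3}\le\gamma/m$. So with probability at least $1-\gamma$ this happens on no edge, and then $\theta\in\Theta$.

On this event, $\xi\le1/16$ gives $r_e\le0.6$ and $r_e\le(1+3\xi)l_e$. Hence
\[
w(r_e)-w(l_e)\le2.5\,(r_e-l_e)\le8\xi\,w(l_e).
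\]
So $\Theta$ has width at most $8\xi$. In particular $w(l_e)\ge w(p_e)/2$, and $\Theta$ is $(\eta,\mu)$-connected. Theorem~\ref{thm:main} now gives the claim, because $(1+8\xi)^{-K}\ge1-8\xi K\ge1-\epsilon$.
\end{proof}

\end{document}
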